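# Variance-Threshold Exploration Erases the Boltzmann Weights in Gaussian Process Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Qing, Moss and Sachs (2026) study active learning of a Gaussian process $f$ when error is measured under the Boltzmann distribution $P_f\propto e^{\lambda f+b}$. Their guarantees rest on one constraint: the posterior variance at each query must be at least its average under a surrogate of $P_f$. We prove that an accurately computed constraint asymptotically removes all benefit of modeling the target, whatever the acquisition function. For Matérn kernels, the queries become uniform, and the error equals that of uniform random sampling, including the leading constant. For the squared exponential kernel, the queries follow the arcsine law and the error is $\tau^2(\log T/\log\log T)^d/(d!\,T)$, both in logarithmic density. Neither limit depends on $\lambda$ or $b$. On finite domains we find the exact number of Monte Carlo samples at which this collapse begins. In contrast, a single-sample threshold permits a policy that, for Matérn kernels and a nondegenerate interior mode, needs a factor of order $|\lambda|^{d/2}$ fewer queries.

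## 1. Introduction

Active learning with a target distribution aims to spend evaluations where predictions will be used. In *active learning under a self-induced distribution* (SIDAL), introduced by Qing et al. (2026), the target is the Boltzmann distribution of the unknown function. Their algorithms, `AB-SID-iVAR` and `TS-SID-iVAR`, reduce weighted posterior variance over a *potential set*, which contains the points whose variance is at least the weighted average. This constraint goes back to Takeno et al. (2025), and it is the only property of the queries that the convergence proofs use.

If the average is estimated from $M$ samples, Theorem 4.3 of Qing et al. bounds the posterior-averaged error after $T$ queries by
$$e^{O(\lambda^2+|\lambda|\sqrt{\log T})}\cdot O\big(\gamma_T/T+(MT)^{-1/2}\big),$$
where $\gamma_T$ is the maximum information gain. The bound worsens as the target concentrates, although the experiments show a growing advantage over target-unaware methods. One might expect a sharper analysis to yield a leading constant that decreases with $|\lambda|$. We show that no such analysis exists when the threshold is computed accurately. Earlier work is discussed in Appendix A.

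**Contributions.**

- We determine the limiting design and the exact asymptotic error of *every* policy that obeys an accurate threshold, for Matérn and squared exponential kernels (Theorems 4.1 and 4.2). Both are independent of the target, and no other final estimator does better.
- On finite domains, for every positive definite kernel, we find the critical number of threshold samples at which the allocation is forced to be uniform (Theorem 4.3).
- We show that the lost gain is unbounded. A single-sample threshold permits it, and for Matérn kernels so does multiplying the exact threshold by any constant below one (Theorem 4.4 and Corollary 4.5).

## 2. Preliminaries

### 2.1. Gaussian Processes

Let $f\sim\mathcal{GP}(0,k)$ with $k(x,x)=1$. A query $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\tau^2)$ noise, where $\tau>0$. Given the first $t$ observations $\mathcal D_t$, write $\mu_t$, $k_t$ and $\sigma_t^2$ for the posterior mean, covariance and variance. Put $s_t=\sup_x\sigma_t(x)$, and let $\xi_t=t^{-1}\sum_{i\le t}\delta_{x_i}$ be the empirical design. If $\mathcal H$ is the reproducing kernel Hilbert space of $k$, then
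$$\sigma_t^2(x)=\sup_{g\in\mathcal H}\Big\{2g(x)-\|g\|_{\mathcal H}^2-\tau^{-2}\sum_{i\le t}g(x_i)^2\Big\}.\tag{1}$$

We use the following martingale strong law.

**Lemma 2.1** (Freedman, 1973). *Let $Y_t\in[0,C]$ be adapted, and let $\bar Y_t$ be its conditional mean given the past. Almost surely, $\sum_{t<T}Y_t=(1+o(1))\sum_{t<T}\bar Y_t+O(1)$.*

### 2.2. Regularity Assumptions

We work in three settings. Each has a reference probability measure $m$ and a rate $V$.

| Setting | Domain and kernel | $m$ | $V(n)$ |
|---|---|---|---|
| (F) | $K\ge2$ points, positive definite Gram matrix $\mathbf K$ | uniform | $K\tau^2/n$ |
| (M) | $[0,1]^d$, Matérn-$\nu$, $\nu>0$ | uniform | $c_kn^{-\alpha}$ |
| (SE) | $[0,1]^d$, squared exponential, lengthscale $\ell$ | product arcsine | $\tau^2L(n)^d/(d!\,n)$ |

In (M), $k(x,y)=(2\pi)^{-d}\int S(\omega)e^{i\omega\cdot(x-y)}d\omega$ with $S(\omega)=c_0(c_1+|\omega|^2)^{-\nu-d/2}$, and
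$$\alpha=\frac{2\nu}{2\nu+d},\qquad c_k=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{d\omega}{\tau^{-2}+|\omega|^{2\nu+d}/c_0}.$$

In (SE), $k(x,y)=e^{-|x-y|^2/2\ell^2}$, $\alpha=1$ and $L(n)=\log n/\log\log n$. We set $V(n)=V(16)$ for $n<16$. The measure $m$ is uniform in the angles $\theta\in[0,\pi]^d$ defined by $x_a=(1-\cos\theta_a)/2$.

In both continuous settings, put $G(n)=\int_0^nV$. Then $V(un)\sim u^{-\alpha}V(n)$ and $G(un)\sim u^{1-\alpha}G(n)$, locally uniformly in $u>0$. Also, $G(n)=nV(n)/(1-\alpha)$ in (M), and $G(n)\asymp nV(n)\log n$ in (SE). A *cell* is a member of a dyadic partition into congruent cubes, taken in $x$ for (M) and in $\theta$ for (SE).

Every query sequence satisfies
$$\sum_{t\le T}\sigma_{t-1}^2(x_t)\le 2\gamma_T/\log(1+\tau^{-2}).\tag{2}$$
Here $\gamma_T=O(\log T)$ in (F) and $\gamma_T=O(\log^{d+1}T)$ in (SE) (Srinivas et al., 2010). In (M), $\gamma_T=O(T^{1-\alpha})$ (Janz et al., 2026, Corollary 7).

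## 3. Problem Setting and Performance Analysis

Fix $\lambda\in\mathbb R$ and a bounded measurable function $b$. The target has density $P_f\propto e^{\lambda f+b}$ with respect to Lebesgue or counting measure. The loss is $\mathcal L(\hat f)=\mathbb E_{P_f}[(\hat f-f)^2]$. Define
$$R_T=\mathbb E[\mathcal L(\mu_T)\mid\mathcal D_T],\qquad R_T^\star=\inf_{\hat f}\mathbb E[\mathcal L(\hat f)\mid\mathcal D_T],\qquad v_T=\mathbb E_{P_f}[\sigma_T^2].$$
The first quantity is the one bounded in Theorem 4.3 of Qing et al. The second allows any estimator.

**Definition 3.1** (Threshold Policies). In round $t+1$, a threshold policy forms one of the surrogates
$$\tilde p_t\propto e^{\lambda\mu_t+\lambda^2\sigma_t^2/2+b},\qquad \tilde p_t\propto e^{\lambda\tilde f_t+b},\qquad \tilde p_t\propto e^{\lambda\mu_t+b},$$
where $\tilde f_t$ is a posterior draw. It computes the average $\hat v_t$ of $\sigma_t^2$ over $M_t$ independent samples from $\tilde p_t$. The schedule $M_t$ is deterministic, and $M_t=\infty$ denotes the exact mean. For a fixed $\kappa\in(0,1]$ and all but finitely many $t$, the query satisfies
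$$\sigma_t^2(x_{t+1})\ge\kappa\,\hat v_t.\tag{3}$$
Subject to (3), the query may depend arbitrarily on the history, the surrogate, the samples and independent randomness. The policy is *constrained* if $\kappa=1$.

Both `AB-SID-iVAR` and `TS-SID-iVAR` are constrained policies. Throughout, implicit constants may depend on the model and on the realization.

We first reduce the risk to a weighted variance without losing a constant. All proofs are in Appendix B.

**Lemma 3.2** (Risk and Weighted Variance). *For any threshold policy in any of the three settings, almost surely $s_T\to0$, $\|f-\mu_T\|_\infty\to0$, and $\tilde p_T/P_f\to1$ uniformly. Moreover,*
$$R_T\sim R_T^\star\sim v_T,\qquad \sum_{t<T}v_t\sim\sum_{t<T}\hat v_t=O(\gamma_T).$$

The next two lemmas concern a single cell. The first bounds the variance that remains there from below. The second bounds the variance at its queries from above. The argument depends on their constants matching.

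**Lemma 3.3** (Local Variance Bound). *In (M) or (SE), for every cell $A$,*
$$\frac1{m(A)}\int_A\min\Big\{\frac{\sigma_t^2}{V(t)},\,3u^{-\alpha}\Big\}dm\ \ge\ u^{-\alpha}\Big(1+\alpha-\frac{\alpha\,\xi_t(A)}{u\,m(A)}\Big)-o(1)$$
*as $t\to\infty$, uniformly over designs and locally uniformly in $u>0$.*

**Lemma 3.4** (Local Information Bound). *In (M) or (SE), consider any threshold policy and any cell $A$. Almost surely, uniformly over nonempty sets $I\subseteq\{t\le T:x_t\in A\}$,*
$$\sum_{t\in I}\sigma_{t-1}^2(x_t)\le G(T)\big[m(A)^\alpha(|I|/T)^{1-\alpha}+o(1)\big].$$

## 4. Theoretical Analysis

### 4.1. Continuous Domains

Let $\mathsf d$ be the Wasserstein-1 distance, and put $\rho=\sup P_f/\inf P_f$.

**Theorem 4.1** (Collapse for Matérn Kernels). *Consider any constrained policy in (M), and let $M=\liminf_tM_t\in[1,\infty]$. Almost surely,*
$$\liminf_{T\to\infty}\frac{R_T^\star}{V(T)}\ge1-\frac{2\rho}{\sqrt{\alpha(1-\alpha)}}\,M^{-1/4}.\tag{4}$$
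*If the threshold is exact or $M_t\to\infty$, then almost surely*
$$\mathsf d(\xi_T,m)\to0,\qquad R_T\sim R_T^\star\sim c_kT^{-2\nu/(2\nu+d)}.$$

In the latter case, Fatou's lemma also gives $\liminf_T\mathbb E[\mathcal L(\hat f_T)]/V(T)\ge1$ for every sequence of estimators. The theorem shows how far the posterior-averaged guarantee can be improved asymptotically. Its exponential prefactor can be removed, but the target cannot lower the remaining constant.

The idea of the proof is to weight each query by the target density at its location. By Lemma 3.3 and convexity of $z^{-\alpha}$, an uneven design raises the weighted sum of the thresholds. By Lemma 3.4 and concavity of $z^{1-\alpha}$, it lowers the weighted sum of the queried variances. Constraint (3) orders these sums the other way, so both Jensen inequalities must be asymptotic equalities.

For the squared exponential kernel, we say that $a_T\to a$ *in logarithmic density* if $\sum_{t\le T}t^{-1}\mathbf 1\{|a_t-a|>\eta\}=o(\log T)$ for every $\eta>0$.

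**Theorem 4.2** (Collapse for the Squared Exponential Kernel). *Consider any constrained policy in (SE) with an exact threshold or with $M_t\to\infty$. Almost surely $\sum_{t<T}R_t\sim G(T)$, and in logarithmic density*
$$\mathsf d(\xi_T,m)\to0,\qquad \frac{d!\,T}{\tau^2}\Big(\frac{\log\log T}{\log T}\Big)^dR_T\to1.$$
*The same holds for $R_T^\star$.*

### 4.2. Finite Domains

Let $N_T(x)$ be the number of queries at $x$, and define
$$\Lambda=\tau^2\big(\max_x(\mathbf K^{-1})_{xx}-1\big),\qquad \Omega_M=\max_{A\ne\emptyset}\frac{P_f(A)^M}{m(A)},\qquad M_\star=\max_{\emptyset\ne A\subsetneq\mathcal X}\frac{\log m(A)}{\log P_f(A)}.$$
Then $\Omega_M\ge1$, with equality exactly when $M\ge M_\star$.

**Theorem 4.3** (Critical Number of Threshold Samples). *In (F), the following hold almost surely.*

*(a) If (3) holds in every round with $\kappa=1$ and the exact threshold, then for every $T$,*
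$$\max_xN_T(x)-\min_xN_T(x)\le1+\frac{\Lambda}{\min_{t<T,\,x}\tilde p_t(x)}.$$
*Moreover, $R_T\sim V(T)$.*

*(b) Every constrained policy with $M_t\equiv M<\infty$ satisfies $\limsup_T\max_xKN_T(x)/T\le\Omega_M$. In particular, on the event $\{M\ge M_\star\}$, we have $\xi_T\to m$ and $R_T\sim V(T)$.*

*(c) For $\lambda\ne0$ and $2\le M<\infty$, there is a constrained policy that attains equality in (b) and has $\lim_TR_T/V(T)<1$ on the event $\{M<M_\star\}$.*

### 4.3. The Size of the Lost Gain

We compare with the rule $x_{t+1}\sim\tilde p_t$, which is the analogue of the random rule of Takeno et al. (2025). It is a constrained policy with $M_t\equiv1$, because it can query its own threshold sample. Write $p=dP_f/dm$.

**Theorem 4.4** (Escaping the Collapse). *Almost surely:*

*(a) In (M), the rule $x_{t+1}\sim\tilde p_t$ has $R_T\sim V(T)\int p^{1-\alpha}dm$. Uniform random sampling has $R_T\sim V(T)$.*

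*(b) In (SE), a constrained policy with $M_t\equiv1$ has*
$$\limsup_T\frac1{G(T)}\sum_{t<T}R_t\le2\int\min\{p,1\}\,dm.$$

*(c) In (M), for every $\kappa<1$, a threshold policy with the exact threshold has*
$$\limsup_T\frac{R_T}{V(T)}\le\frac{\int p^{1-\alpha}dm}{(1-\kappa)(1-\alpha)}.$$

**Corollary 4.5** (Unbounded Gap). *The integrals in Theorem 4.4 tend to zero almost surely as $|\lambda|\to\infty$. In (M), suppose that $\operatorname{sign}(\lambda)f$ has an interior maximizer with nondegenerate Hessian. Then, in the limit of small error, any constrained policy with $M_t\to\infty$ needs $\Theta(|\lambda|^{d/2})$ times as many queries as the rule $x_{t+1}\sim\tilde p_t$.*

The upper bounds of Qing et al. favor large $M$. However, Lemma 3.2 gives $R_T=O(\gamma_T/T)$ for every $M$, and it is small $M$ that permits a gain from the target. Part (c) also shows that an argument that loses a constant factor in (3) cannot prove Theorem 4.1.

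### 4.4. Consequences for Existing Methods

Uncertainty sampling satisfies (3) for every threshold, so it has the same limits as the SIDAL algorithms. So does the idealized heuristic in Proposition 4.7 of Qing et al., which by (2) becomes uncertainty sampling after finitely many rounds.

The case $\lambda=0$ covers the constrained greedy rule of Takeno et al. for a single known target whose density is bounded above and away from zero. The collapse therefore occurs even when the target does not have to be learned.

## 5. Examples

**Independent candidates.** If $\mathbf K$ is the identity, then $\Lambda=0$. With exact thresholds, both SIDAL algorithms query every candidate once before querying any candidate again. This holds for every $T$, $\lambda$ and $b$.

**Two candidates.** If $P_f=(0.9,0.1)$, then $M_\star=\log0.5/\log0.9\approx6.58$. Six threshold samples allow an improvement over equal allocation. Seven force the limiting allocation $(1/2,1/2)$.

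**Matérn-5/2 in six dimensions.** With an accurate threshold, both algorithms have error asymptotic to $c_kT^{-5/11}$ at every temperature. For a nondegenerate interior mode, sampling from the surrogate saves a factor $\Theta(|\lambda|^3)$ in queries.

## 6. Conclusions

An accurately computed potential set determines the limiting design by itself. Neither the acquisition function nor the Boltzmann weights affect the leading term of the error. An asymptotic guarantee that reflects the target requires a threshold that is lowered, kept noisy, or removed. Appendix C describes the scope of these conclusions.

## Appendix A. Related Works

Takeno et al. (2025) introduced the constraint to make a greedy rule analyzable. They observed better empirical performance without it and proposed removing or weakening it as future work. Both they and Qing et al. (2026) prove upper bounds. We know of no earlier lower bound on the cost of the constraint. The weighted criterion of Huang et al. (2026) is unconstrained, so our lower bounds do not apply to it.

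The closest results on point distributions concern noise-free kernel interpolation. Santin and Haasdonk (2016) and Wenzel et al. (2019) show that queries whose variance is at least a fixed fraction of the *maximum* are uniformly spread, up to constant factors. Our threshold is a *target-weighted mean*. It forces exact equidistribution, whereas any smaller fraction of it allows an unbounded gain.

In finite-dimensional regression, maximum-variance sampling converges to a D-optimal design (Wynn, 1970). Optimal polynomial designs converge to the equilibrium measure as the degree grows (Kiefer and Studden, 1976; Bloom et al., 2010), which accounts for the arcsine law in Theorem 4.2. Bånkestad et al. (2026) study the related boundary preference of variance criteria.

Several of our tools are established ones. The constant $c_k$ is the classical Wiener filter error; see Ritter (2000) and Le Gratiet and Garnier (2012) for learning curves under prescribed designs. The Matérn test function in Lemma 3.3 is the equivalent kernel (Silverman, 1984). Janz et al. (2026) determine $\gamma_T$ up to constant factors for both kernel families. Lemma 3.4 uses diagonal majorants and low-rank decompositions, as they do, but needs a local bound with an exact constant. Theorem 4.3 uses fluid limits (Dai, 1995). Its transition resembles the one for biased multiple-choice load balancing (Wieder, 2007), although our policies need only beat the average of their samples.

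## Appendix B. Theoretical Analysis

We apply Lemma 2.1 conditionally on $f$. This is valid because fresh samples have law $\tilde p_t$ given $f$, the past and the surrogate.

### B.1. Lemma 3.2

*Consistency.* Put $\tilde v_t=\mathbb E_{\tilde p_t}[\sigma_t^2]$. Taking $g$ proportional to $k(x,\cdot)$ in (1) gives $\sigma_t^2\ge\tau^2/(\tau^2+t)$, so $\sum_t\tilde v_t=\infty$. Lemma 2.1, (2) and (3) give
$$\sum_{t<T}\tilde v_t\sim\sum_{t<T}\hat v_t=O(\gamma_T).$$

Given the history, $f-\mu_t$ and $\tilde f_t-\mu_t$ are centered Gaussian processes with variance at most $s_t^2$. In (M) and (SE), their increments have standard deviation at most $C|x-y|^c$ for some $c>0$, because conditioning reduces variance. Dudley's bound, the Borell–TIS inequality and the Borel–Cantelli lemma show that both supremum norms are $O(s_t\sqrt{\log t})$ almost surely. In (F), a union bound gives the same estimate.

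Changing an unnormalized log-density by at most $a$ changes the normalized one by at most $2a$. Hence
$$\|\log(\tilde p_t/P_f)\|_\infty=O(s_t\sqrt{\log t}).\tag{5}$$
Since $s_t\le1$ and $v_t$ is nonincreasing, $Tv_T\le\sum_{t<T}v_t\le T^{o(1)}\gamma_T$. Thus $v_T$ decays polynomially.

In (F), $s_T^2=O(v_T)$. In the other settings $|\sigma_T(x)-\sigma_T(y)|\le C|x-y|^c$, so $s_T^{2+d/c}=O(v_T)$. Therefore $s_T$ also decays polynomially, and the right side of (5) tends to zero. This proves all the claims except those about $R_T$ and $R_T^\star$.

*Risk.* Condition on $\mathcal D_T$, fix $x$, and write $r=f-\mu_T$ and $\sigma=\sigma_T(x)$. Then
$$P_f(x)=P_{\mu_T}(x)/U,\qquad U=\mathbb E_{y\sim P_{\mu_T}}\big[e^{\lambda(r(y)-r(x))}\big].$$
Each variable $Y=\pm\lambda(r(y)-r(x))$ has standard deviation at most $h=2|\lambda|s_T$. Gaussian tilting gives, for every $a\in\mathbb R$,
$$\mathbb E[(r(x)-a)^2e^Y]=e^{\operatorname{Var}(Y)/2}\big(\sigma^2+(\operatorname{Cov}(r(x),Y)-a)^2\big)\le\Gamma(\sigma^2+a^2),$$
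where $\Gamma=e^{h^2/2}(1+h)^2$.

Applying Jensen's inequality to $1/U$, much as in Lemma 3.4 of Qing et al., gives $\mathbb E[r(x)^2/U]\le\Gamma\sigma^2$. In the other direction, Cauchy–Schwarz gives
$$\mathbb E\big[(r(x)-a)^2/U\big]\ge\frac{(\sigma^2+a^2)^2}{\mathbb E[(r(x)-a)^2U]}\ge\frac{\sigma^2}\Gamma.$$
Integrating over $x$,
$$\Gamma^{-1}\mathbb E_{P_{\mu_T}}[\sigma_T^2]\le R_T^\star\le R_T\le\Gamma\,\mathbb E_{P_{\mu_T}}[\sigma_T^2].$$
Finally, $\Gamma\to1$ and $P_{\mu_T}/P_f\to1$ uniformly. This part used only $s_T\to0$ and $\|f-\mu_T\|_\infty\to0$. ∎

### B.2. Lemma 3.3

Put $n=ut$, and fix a compact subset $A'$ of the open cube underlying $A$. We construct $g_x\in\mathcal H$ such that, uniformly in $x\in A'$ and $y\in\mathcal X$,
$$2g_x(x)-\|g_x\|_{\mathcal H}^2=(1+\alpha+o(1))V(n),\tag{6}$$
$$\frac n{\tau^2}\int_{A'}g_x(y)^2\,m(dx)\le(\alpha\mathbf 1_A(y)+o(1))V(n).\tag{7}$$

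This suffices. Indeed, the expression in braces in (1), evaluated at $g_x$, is at most $\sigma_t^2(x)$. By (6), it is also at most $3u^{-\alpha}V(t)$ for large $t$. Its integral over $A'$ is at least
$$V(n)\big[(1+\alpha)m(A')-\alpha\xi_t(A)/u-o(1)\big].$$
Letting $m(A')\uparrow m(A)$ proves the lemma.

*Setting (M).* Take $g_x=g(\cdot-x)$, where $\hat g=(1/S+n/\tau^2)^{-1}$. We use the norm on $\mathbb R^d$, $\|g\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat g|^2/S$. Plancherel's identity gives
$$\|g\|_{\mathcal H}^2+n\tau^{-2}\|g\|_2^2=g(0).$$
The functions $n\hat g(n^{1/(2\nu+d)}\omega)$ increase to $(\tau^{-2}+|\omega|^{2\nu+d}/c_0)^{-1}$, and so converge in $L^1$ and $L^2$. Hence $g(0)\sim V(n)$.

The integral $\int(a+|\omega|^{2\nu+d}/c_0)^{-1}d\omega$ is proportional to $a^{-\alpha}$. Differentiating it at $a=\tau^{-2}$ gives $n\tau^{-2}\|g\|_2^2\sim\alpha V(n)$, which proves (6). The $L^2$ convergence after rescaling shows that the density $g^2/\|g\|_2^2$ concentrates at the origin. Since $A'$ is separated from the complement of $A$, (7) follows.

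*Setting (SE).* Write $L=L(n)$, $J=\{j\in\mathbb Z^d:|j|_1\le L\}$ and $\psi(\theta)=\sum_{j\in J}e^{ij\cdot\theta}$. Then $D:=2^{-d}|J|\sim L^d/d!$. For points $x,y$ with angles $\theta,\vartheta$, put
$$\Pi(x,y)=2^{-d}\sum_{\varsigma\in\{\pm1\}^d}\psi(\theta-\varsigma\vartheta),\qquad g_x(y)=\frac{\tau^2}n\,\frac{e_\ell(y)}{e_\ell(x)}\,\Pi(x,y).$$
Here $\varsigma\vartheta$ is the coordinatewise product and $e_\ell(y)=e^{-|y|^2/2\ell^2}$.

The function $\Pi(x,\cdot)=\sum_{j\in J}e^{ij\cdot\theta}\prod_a\cos(j_a\vartheta_a)$ is a real polynomial in $y$ of total degree at most $L$. It is a sum of products of Chebyshev polynomials, so its monomial coefficients are at most $C^L$. The functions $e_\ell(y)y^j/(\ell^{|j|}\sqrt{j!})$ are orthonormal in $\mathcal H$. Hence
$$\|g_x\|_{\mathcal H}^2\le(CL)^L/n^2=o(1/n),$$
because $L\log(CL)=\log n-L(\log\log\log n-\log C)$.

For each coordinate $a$, the function $(1-e^{i\theta_a})\psi$ has $O(L^{d-1})$ nonzero Fourier coefficients, each equal to $\pm1$. Outside any fixed neighborhood of the origin of the torus, both $\sup|\psi|$ and $\int\psi^2$ are therefore $o(D)$. On the other hand, $\psi(0)$ and the mean of $\psi^2$ over the torus both equal $|J|$.

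For $x\in A'$, the argument $\theta-\varsigma\vartheta$ stays away from the origin unless $\varsigma=(1,\dots,1)$ and $y\in A$. It follows that
$$\Pi(x,x)\sim D,\qquad\int_{A'}\Pi(x,y)^2m(dx)\le(\mathbf 1_A(y)+o(1))D.$$
Up to $o(D)$, this integral comes from $x$ arbitrarily close to $y$, where $e_\ell(y)/e_\ell(x)$ is close to one. Since $V(n)\sim\tau^2D/n$, (6) and (7) follow. ∎

### B.3. Lemma 3.4

Let $I$ be a set of rounds after time $t$, and let $\Sigma$ be the Gram matrix of $k_t$ at their queries. Discarding the other later observations increases variances. The chain rule for determinants and the inequality $z\le(1+z)\log(1+z)$ give
$$\sum_{i\in I}\sigma_{i-1}^2(x_i)\le(\tau^2+s_t^2)\log\det(\mathrm{Id}+\Sigma/\tau^2).\tag{8}$$
This inequality is deterministic, so it applies to adaptive queries.

Fix $\varepsilon>0$. Let $B$ be the open cube concentric with $A$ whose side $h$ is $1+\varepsilon$ times that of $A$. Choose a real $\chi\in C_c^\infty(B)$ that equals one on $A$.

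*Setting (M).* Since $s_t\to0$ and $k_t\preceq k$, it suffices to bound $\tau^2\log\det(\mathrm{Id}+\Sigma/\tau^2)$ for the prior Gram matrix $\Sigma$ of any $N$ points in $A$.

Let $\phi_j(x)=e^{2\pi ij\cdot x/h}$ and $a_j=h^{-d}S(2\pi j/h)$. Poisson summation gives
$$k(x-y)=\sum_ja_j\phi_j(x)\overline{\phi_j(y)}-r(x-y),\qquad r(z)=\sum_{i\ne0}k(z+hi).$$
The Matérn kernel is smooth away from zero, with exponentially decaying derivatives. Thus $\chi(x)\chi(y)r(x-y)$ belongs to $C_c^\infty(B\times B)$. Its coefficients $r_{jl}$ in the basis $\phi_j(x)\overline{\phi_l(y)}$ decay faster than any power, and so does $a_j'=\frac12\sum_l(|r_{jl}|+|r_{lj}|)$.

For any bounded complex sequence $(z_j)$, we have $|\sum r_{jl}z_j\bar z_l|\le\sum a'_j|z_j|^2$. Hence $k\preceq\sum_j(a_j+a_j')\phi_j\otimes\bar\phi_j$ on $A$. Hadamard's inequality in feature space gives
$$\log\det(\mathrm{Id}+\Sigma/\tau^2)\le\sum_j\log(1+Na_j/\tau^2)+\sum_j\log(1+Na_j'/\tau^2).$$
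The last sum is $O(N^\eta)$ for every $\eta>0$. After rescaling frequencies by $N^{1/(2\nu+d)}$, the first is a Riemann sum, asymptotic to
$$\frac{h^d}{(2\pi)^d}\int\log\Big(1+\frac{Nc_0}{h^d\tau^2|\omega|^{2\nu+d}}\Big)d\omega=\frac{h^{d\alpha}G(N)}{\tau^2}.$$
The equality follows by differentiating in $N$. Uniformly over $N\le T$, the error is $o(G(T))$. Now let $\varepsilon\downarrow0$.

*Setting (SE).* Fix $H>3d+2$. For large $t$, put $L=L(t)$ and $t'=\lfloor tL^H\rfloor$. We bound the contribution of the window $(t,t']$.

In the orthonormal expansion of B.2, write $f=e_\ell P+r$, where $P$ contains the terms of degree at most $(1+\varepsilon)L$. Then
$$\sup_x\operatorname{Var}r(x)\le\sum_{i>(1+\varepsilon)L}\frac{(d/\ell^2)^i}{i!}=t^{-1-\varepsilon+o(1)},$$
and the same bound holds under the posterior. Let $P^\circ=P-\mathbb E[P\mid\mathcal D_t]$. Lemma 3.2 gives $\int\sigma_t^2dx=O(\log^{d+1}t/t)$, so $\mathbb E[\int(P^\circ)^2dx\mid\mathcal D_t]$ obeys the same bound.

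By Legendre expansion, a polynomial of degree at most $n$ on $[0,1]^d$ satisfies $\|P\|_\infty^2\le(n+1)^{2d}\int P^2$. For large $t$, therefore,
$$\mathbb E\big[\|P^\circ\|_\infty^2\mid\mathcal D_t\big]\le L^{3d+2}/t.$$

In angles, $P^\circ=\sum_{|j|_1\le(1+\varepsilon)L}c_je^{ij\cdot\theta}$ with $|c_j|\le\|P^\circ\|_\infty$. The Fourier coefficient of $\chi P^\circ$ on $B$ at $\omega\in(2\pi/h)\mathbb Z^d$ is $h^{-d}\sum_jc_j\hat\chi(\omega-j)$. Let $Q$ retain the frequencies with $|\omega|_1\le(1+2\varepsilon)L$. The rapid decay of $\hat\chi$ gives $|P^\circ-Q|\le L^{-H}\|P^\circ\|_\infty$ on $A$ for large $t$. Counting lattice points, $Q$ lies in a fixed space of dimension at most
$$n_t=(1+2\varepsilon)^{2d}m(A)L^d/d!.$$

On $A$, the residual $f-\mu_t$ is thus $e_\ell Q$ plus a remainder of variance $o(1/t')$. The Gram matrix of $k_t$ at the window's queries in $A$ therefore satisfies $\Sigma\preceq\Sigma_1+\Sigma_2$, with positive semidefinite summands and
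$$\operatorname{rank}\Sigma_1\le n_t,\qquad\operatorname{tr}\Sigma_1\le8L^{H+3d+2},\qquad\operatorname{tr}\Sigma_2=o(1).$$
For large $t$, it follows that
$$\log\det(\mathrm{Id}+\Sigma/\tau^2)\le n_t\log(1+\operatorname{tr}\Sigma_1/\tau^2)+\operatorname{tr}\Sigma_2/\tau^2\le n_t(H+3d+3)\log L.$$

Since $G(t')-G(t)\sim\tau^2(L^d/d!)H\log L$, inequality (8) bounds the window's contribution by
$$(1+o(1))(1+2\varepsilon)^{2d}\Big(1+\frac{3d+3}H\Big)m(A)\,[G(t')-G(t)].$$
Sum over consecutive windows, and use $G(t')\sim G(t)$ for the last one. Then let $H\to\infty$ and $\varepsilon\downarrow0$. ∎

### B.4. Theorems 4.1 and 4.2

Lemma 3.2, constraint (3), and Lemma 3.4 with $A=\mathcal X$ give
$$\sum_{t<T}v_t\le(1+o(1))G(T).\tag{9}$$

Fix a partition. Let $w$ and $q_t$ be the step functions that equal $P_f(A)/m(A)$ and $\xi_t(A)/m(A)$ on each cell $A$. Let $0<w_-\le w_+$ be the extreme values of $w$, and put $\epsilon=\|p-w\|_{L^1(m)}$. Refining the partition sends $\epsilon$ to zero, so we may assume $\epsilon\le1/14$. For $t\ge1$, define
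$$W_t=\sum_{i\le t}w(x_i),\qquad\bar q_t=\frac{W_t}t=\int q_tw\,dm,\qquad z_t=\frac{q_t}{\bar q_t},$$
$$\Delta_t=\int(1-z_t)_+^2w\,dm,\qquad\delta_t=\int(1-z_t)_+dm.$$
Then $\bar q_t\in[w_-,w_+]$ and $\int z_tw\,dm=1$. Using $\int q_t\,dm=1$ and $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$, we obtain
$$1/\bar q_t\ge1-\delta_t,\qquad\|q_t-1\|_{L^1(m)}\le2\delta_t+2(1-\bar q_t)_+.\tag{10}$$
Also, $\mathsf d(\xi_t,m)$ is at most the largest cell diameter plus $\sqrt d\,\|q_t-1\|_{L^1(m)}$.

**Part 1: A lower bound on the thresholds.** Define
$$\varphi(z)=\begin{cases}z^{-\alpha},&z\ge1/2,\\ 2^\alpha(1+\alpha-2\alpha z),&z<1/2.\end{cases}$$
This function is convex, and $\varphi''\ge\alpha$ on $(1/2,1)$. Hence
$$\varphi(z)\ge1-\alpha(z-1)+\tfrac\alpha8(1-z)_+^2\qquad(z\ge0).$$

Put $\bar\sigma_t^2=\min\{\sigma_t^2,7V(W_t)\}$. Apply Lemma 3.3 in each cell with $u=\bar q_t\max\{z_t,1/2\}$. These values stay in a compact subset of $(0,\infty)$, and $3u^{-\alpha}V(t)\le7V(W_t)$ for large $t$. We get
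$$\int\bar\sigma_t^2w\,dm\ge V(W_t)\Big[\int\varphi(z_t)w\,dm-o(1)\Big].$$
Replacing $w$ by $p$ on the left costs at most $7\epsilon V(W_t)$. Thus
$$v_t\ge\mathbb E_{P_f}[\bar\sigma_t^2]\ge V(W_t)\big[1+\tfrac\alpha8\Delta_t-7\epsilon-o(1)\big].\tag{11}$$

By Lemma 3.2, the same lower bound holds for $\mathbb E_{\tilde p_t}[\bar\sigma_t^2]$. Let $7V(W_t)\zeta_t$ be the positive part of this expectation minus the sample average of $\bar\sigma_t^2$. Then $\zeta_t\in[0,1]$. Its conditional mean is at most $1/(4\sqrt{M_t})$, because the positive part of a centered variable has mean at most half its standard deviation. For large $t$, constraint (3) now gives
$$\sigma_t^2(x_{t+1})\ge V(W_t)\big[1+\tfrac\alpha8\Delta_t-7\epsilon-7\zeta_t-o(1)\big].\tag{12}$$

Put $\pi_t=w(x_{t+1})V(W_t)=(W_{t+1}-W_t)V(W_t)$. The increments of $W_t$ are bounded, so $\sum_{t<T}\pi_t\sim G(W_T)$. Lemma 2.1, applied to $V(W_t)\zeta_t$, gives
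$$7\sum_{t<T}\pi_t\zeta_t\le\Big(\frac{2w_+}{w_-\sqrt M}+o(1)\Big)G(W_T),\qquad M=\liminf_tM_t.\tag{13}$$

**Part 2: An upper bound on the queried variances.** With the convention $z^0=1$, we have
$$z^{1-\alpha}\le1+(1-\alpha)(z-1)-\tfrac{\alpha(1-\alpha)}2(1-z)_+^2\qquad(z\ge0).$$
Apply Lemma 3.4 in every cell, and use $G(T)\bar q_T^{1-\alpha}\sim G(W_T)$. This gives
$$\sum_{t<T}w(x_{t+1})\sigma_t^2(x_{t+1})\le G(W_T)\Big[\int z_T^{1-\alpha}w\,dm+o(1)\Big]\le G(W_T)\Big[1-\tfrac{\alpha(1-\alpha)}2\Delta_T+o(1)\Big].$$
Multiply (12) by $w(x_{t+1})$, sum over $t$, and use (13). The leading terms of the two bounds cancel, leaving
$$\frac{\alpha(1-\alpha)}2\Delta_T+\frac\alpha{8G(W_T)}\sum_{t<T}\pi_t\Delta_t\le7\epsilon+\frac{2w_+}{w_-\sqrt M}+o(1).\tag{14}$$

**Part 3: Setting (M).** Here $w_+/w_-\le\rho$ and $w_-\ge1/\rho$, so $\delta_T^2\le\rho\Delta_T$. By (14),
$$\limsup_T\delta_T^2\le\frac{2\rho}{\alpha(1-\alpha)}\Big(7\epsilon+\frac{2\rho}{\sqrt M}\Big).\tag{15}$$
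By (10) and (11),
$$v_T/V(T)\ge\bar q_T^{-\alpha}(1-7\epsilon)-o(1)\ge(1-\delta_T)(1-7\epsilon)-o(1).\tag{16}$$
Refining the partition and applying Lemma 3.2 proves (4).

Now let $M=\infty$, so that $\liminf v_T/V(T)\ge1$. For $\eta\in(0,1)$, combine this lower bound with (9) and the monotonicity of $v_t$:
$$(\eta T-1)v_T\le\sum_{(1-\eta)T\le t<T}v_t\le G(T)-G((1-\eta)T)+o(G(T)).\tag{17}$$
Since $G(T)=TV(T)/(1-\alpha)$, it follows that $\limsup v_T/V(T)\le(1-\eta)^{-\alpha}$. Hence $v_T\sim V(T)$.

The first inequality in (16) then gives $\liminf\bar q_T\ge(1-7\epsilon)^{1/\alpha}$. Combine this with (10) and (15), and refine the partition, to obtain $\mathsf d(\xi_T,m)\to0$. This proves Theorem 4.1.

**Part 4: Setting (SE).** Write $\langle a_t\rangle=\limsup_TG(T)^{-1}\sum_{t<T}V(t)a_t$ and $\phi(y)=(1-1/y)_+$. For every $\eta>0$, (10) and Cauchy–Schwarz give
$$\phi(\bar q_t)\le\delta_t\le m(w<\eta)+\sqrt{\Delta_t/\eta}.\tag{18}$$
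Apply (14) with $\alpha=1$ and $M=\infty$, and note that $G(W_T)\sim G(T)$. We obtain
$$\limsup_T\frac1{G(T)}\sum_{t<T}\pi_t\phi(\bar q_t)\le\epsilon':=\inf_{\eta>0}\Big[m(w<\eta)+\sqrt{56\epsilon/\eta}\Big].$$
Here $\epsilon'\to0$ under refinement, because $m(w<\eta)\le m(p<2\eta)+\epsilon/\eta$ and $p>0$ almost everywhere.

We next replace the weights $\pi_t$ by $V(t)$. Let $\Phi'(y)=\phi(y)/y$. Since $\phi$ is Lipschitz,
$$\Phi(\bar q_{t+1})-\Phi(\bar q_t)=\phi(\bar q_t)\Big(\frac{w(x_{t+1})}{W_t}-\frac1t\Big)+O(t^{-2}).$$
The first term on the right therefore has bounded partial sums. Multiply it by the increasing sequence $tV(t)$ and sum by parts. The result is $O(TV(T))=o(G(T))$. Since $tV(t)\sim W_tV(W_t)$, we conclude that $\langle\phi(\bar q_t)\rangle\le\epsilon'$.

Put $y_t=v_t/V(t)$. We have $1/\bar q_t\ge1-\phi(\bar q_t)+(1-\bar q_t)_+$ and $1+\Delta_t/8-7\epsilon\in[1/2,2]$. Thus (11) gives
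$$y_t-1\ge\tfrac18\Delta_t+\tfrac12(1-\bar q_t)_+-7\epsilon-2\phi(\bar q_t)-o(1).$$
By (9), $\langle y_t-1\rangle\le0$. Therefore
$$\langle|y_t-1|\rangle\le14\epsilon+4\epsilon',\qquad\big\langle\tfrac18\Delta_t+\tfrac12(1-\bar q_t)_+\big\rangle\le7\epsilon+2\epsilon'.$$
Use (10) and (18), refine the partition, and then let $\eta\downarrow0$. This gives
$$\langle|y_t-1|\rangle=\langle\mathsf d(\xi_t,m)\rangle=0.$$

In particular, $\sum_{t<T}v_t\sim G(T)$. For each fixed $\eta\in(0,1)$ and all $T^\eta\le t\le T$ with $T$ large, we have $V(t)/G(T)\ge c_\eta/(t\log T)$. The earlier times contribute at most $\eta\log T+1$ to $\sum1/t$. Both limits thus hold in logarithmic density, and Lemma 3.2 transfers them to the risks. ∎

### B.5. Theorem 4.3

Given only the observations at points other than $x$, the variance of $f(x)$ lies in $[1/(\mathbf K^{-1})_{xx},1]$. Adding the observations at $x$ gives
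$$N_t(x)+\tau^2\le\tau^2/\sigma_t^2(x)\le N_t(x)+\tau^2+\Lambda.\tag{19}$$
By Lemma 3.2, if $\xi_T\to q$ with $q>0$, then $R_T\sim(\tau^2/T)\sum_xP_f(x)/q(x)$.

*(a)* By Jensen's inequality, a feasible point satisfies $1/\sigma_t^2(x)\le\mathbb E_{\tilde p_t}[1/\sigma_t^2]$. By (19),
$$N_t(x_{t+1})\le\mathbb E_{\tilde p_t}[N_t]+\Lambda\le\max N_t-(\min\tilde p_t)(\max N_t-\min N_t)+\Lambda.$$
The spread of the counts grows, by one, only when a point of maximal count is queried. The display permits this only if the spread is at most $\Lambda/\min\tilde p_t$. This proves the bound. By Lemma 3.2, $\inf_{t,x}\tilde p_t(x)>0$, so $\xi_T\to m$.

*(b)* By Lemmas 2.1 and 3.2, the rounds in which all $M$ samples lie in a given set $A$ have limiting frequency $P_f(A)^M$. Fix a realization on which this holds for every $A$.

Every subsequence of horizons has a further subsequence along which each $N_{\lfloor uT\rfloor}(x)/T$ converges uniformly on $[0,1]$ to a Lipschitz function $n_x(u)$. Put $n^*=\max_xn_x$. Take $u\in(0,1)$ at which all these functions are differentiable, and let $A=\{x:n_x(u)=n^*(u)\}$. For $x\in A$, the nonnegative function $n^*-n_x$ vanishes at $u$, so $n_x'(u)=(n^*)'(u)$.

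Put $a=1/n^*(u)$. By (19), there is $g>0$ such that, for small $h$, large $T$ and $t/T\in[u,u+h]$,
$$\Big|\frac{T\sigma_t^2(x)}{\tau^2}-a\Big|<\frac g{2M}\quad(x\in A),\qquad\frac{T\sigma_t^2(x)}{\tau^2}>a+g\quad(x\notin A).$$
If even one sample lies outside $A$, then $T\hat v_t/\tau^2>a+g/(2M)$, and no point of $A$ is feasible. Consequently,
$$\sum_{x\in A}[n_x(u+h)-n_x(u)]\le hP_f(A)^M.$$
Thus $K(n^*)'(u)\le\Omega_M$ for almost every $u$, and integration gives $Kn^*(1)\le\Omega_M$. If $\Omega_M=1$, no point has limiting frequency above $1/K$, so $\xi_T\to m$.

*(c)* Let $A_t$ maximize $\tilde p_t(A)^M/m(A)$. If all samples lie in $A_t$, query a point of largest variance in $A_t$. Otherwise query a point of largest variance in $\mathcal X$. Both choices satisfy (3).

The maximizer $A$ in the definition of $\Omega_M$ is almost surely unique. Indeed, a tie is a nontrivial linear equation in the vector $(e^{\lambda f(x)+b(x)})_x$, which has a density. Hence $A_t=A$ eventually.

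From then on, each query has largest variance within whichever of $A$ and $A^c$ contains it. By (19), the counts within each of these sets differ by $O(1)$. The set $A$ receives a limiting fraction at least $\beta=P_f(A)^M$ of the queries, and by (b) at most $\beta$. This gives equality in (b).

If $M<M_\star$, then $A\ne\mathcal X$ and $m(A)<\beta<P_f(A)$. In this case,
$$\frac{R_T}{V(T)}\to\frac{P_f(A)m(A)}\beta+\frac{(1-P_f(A))(1-m(A))}{1-\beta}.$$
The right side is strictly convex in $\beta$, and equals one at $\beta=m(A)$ and at $\beta=P_f(A)$. It is therefore less than one. ∎

### B.6. Theorem 4.4 and Corollary 4.5

We keep the notation $w$ and $q_T$ from B.4.

*(a)* Lemmas 2.1 and 3.2 give $q_T\to w$ for every partition. Apply Lemma 3.3 with $u=w$ in each cell. Its truncation level is at most $3\rho$, independently of the partition. We may therefore approximate any bounded measurable $\phi\ge0$ in $L^1$ by its cell averages, and obtain
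$$\liminf_T\frac1{V(T)}\int\phi\,\sigma_T^2\,dm\ge\int\phi\,p^{-\alpha}dm.\tag{20}$$
This holds simultaneously for all such $\phi$.

For this rule, $\hat v_t=\sigma_t^2(x_{t+1})$. Summing Lemma 3.4 over cells and refining the partition gives
$$\sum_{t<T}v_t\le\Big(\int p^{1-\alpha}dm+o(1)\Big)G(T).$$
Together with (20) for $\phi=p$, the argument of (17) gives $v_T\sim V(T)\int p^{1-\alpha}dm$.

Uniform random sampling is this rule run with $\lambda=0$ and $b=0$. It therefore satisfies $\int\sigma_T^2dm\sim V(T)$ and (20) with $p\equiv1$. For the actual target, apply (20) to both $\phi=P_f$ and $\phi=\rho-P_f$ to get $v_T\sim V(T)$. The risk comparison in B.1 still applies.

*(b)* Query the threshold sample when $t$ is even, and a maximizer of $\sigma_t^2$ when $t$ is odd. Monotonicity and Lemma 3.4, applied to the odd rounds, give $\sum_{t<T}s_t^2\le(2+o(1))G(T)$.

Let $B$ be a union of cells. Monotonicity and Lemmas 2.1, 3.2 and 3.4, applied to the even rounds, give
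$$\sum_{t<T}\int_B\sigma_t^2\,dP_f\le(2m(B)+o(1))G(T).$$
Hence $\sum_{t<T}v_t\le(2m(B)+2P_f(B^c)+o(1))G(T)$. Now let $B$ approximate $\{p>1\}$.

*(c)* Draw $X\sim\tilde p_t$, and accept it as the query if it satisfies (3). Otherwise query a maximizer of $\sigma_t^2$. Rejected points have variance below $\kappa\hat v_t$, so $\sigma_t^2(X)\mathbf 1\{\text{accepted}\}$ has conditional mean at least $(1-\kappa)\hat v_t$.

Each cell $A$ contains at most $(P_f(A)+o(1))T$ accepted queries. Lemmas 2.1, 3.2 and 3.4 therefore give
$$(1-\kappa)Tv_T\le(1-\kappa)\sum_{t<T}v_t\le\Big(\int w^{1-\alpha}dm+o(1)\Big)G(T).$$
Refining the partition proves (c). ∎

*Proof of Corollary 4.5.* A continuous Gaussian process on a compact metric space whose increments have positive variance almost surely has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). This applies to $f$ and to $-f$. As $|\lambda|\to\infty$, we thus have $P_f(B)\to1$ for every neighborhood $B$ of the relevant optimizer. The first claim follows from
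$$\int p^{1-\alpha}dm\le m(B)^\alpha+P_f(B^c)^{1-\alpha}\quad(\alpha<1),\qquad\int\min\{p,1\}\,dm\le m(B)+P_f(B^c).$$

At a nondegenerate interior optimizer, Laplace's method and the boundedness of $b$ give $\int p^{1-\alpha}dm\asymp|\lambda|^{-\alpha d/2}$. By Theorems 4.1 and 4.4(a), the ratio of the budgets needed for equal error tends to $(\int p^{1-\alpha}dm)^{-1/\alpha}\asymp|\lambda|^{d/2}$. ∎

## Appendix C. Limitations and Future Work

Except for the count bound in Theorem 4.3(a), our results take $T\to\infty$ with $\lambda$, $b$ and $\tau>0$ fixed. They do not contradict the gains that Qing et al. observe with small budgets and nearly noiseless evaluations. We do not determine when the collapse begins on continuous domains.

For fixed $M$, the bound (4) is informative only when $M\gg\rho^4$, which is exponential in $|\lambda|$. On finite domains exponential dependence is unavoidable, since $M_\star\ge\log(1-1/K)/\log(1-\min P_f)$. The sharp dependence on $M$ for continuous domains remains open.

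We analyze posterior-averaged error with fixed hyperparameters and independent threshold samples. Our schedules $M_t$ do not depend on the horizon, so they include $M_t=t$, the anytime counterpart of the choice $M=\Omega(T)$ in Qing et al. Theorem 4.2 is proved in logarithmic density, and convergence along all horizons is open. Finally, the policies in Theorem 4.4 serve to exhibit the gap. We do not claim that they are optimal, or that the iVAR acquisition with $M=1$ matches them.
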